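\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\mathrm{avg}}

\begin{document}

\title{Confederated Learning: A Short Convergence Proof for CFL-ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confederated learning (CFL) trains a model over a decentralized network of
servers, each with its own users. Wang, Fang, Li, Yuan and Ling proposed an
alternating direction method of multipliers (ADMM) for CFL in which users are
activated at random and solve their subproblems inexactly. Their main theorem
gives an $O(1/K)$ rate after $K$ iterations, up to a term due to the
inexactness. We give a short, self-contained proof of this theorem, with the
same hypotheses and constants. Random selection is handled by one function per
user, which is small if the user moves and unchanged otherwise. The server
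update is handled by a sum of two squares. Since the final multipliers are
multiples of the averaged constraint residuals, both bounds of the theorem
follow from a single penalty inequality. The proof also covers the indefinite
proximal matrices that the theorem permits.
\end{abstract}

\section{Introduction}
In federated learning, users train a common model through one server and keep
their data private. The confederated learning (CFL) framework of Wang, Fang, Li,
Yuan and Ling \cite{WangFang22} replaces this server by a network of edge
servers (ESs). Their algorithm, CFL-ADMM, activates each user with probability
$\alpha$, accepts inexact local solutions, and decouples the ESs through a
proximal term. Theorem~1 of \cite{WangFang22} bounds the expected objective
error and consensus error of a weighted average of the iterates.

The only earlier proof of that theorem known to us is the original one, which
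occupies a section and two appendices. Its closest precursor is the analysis of
randomized primal-dual block updates by Gao, Xu and Zhang
\cite[Lemma~3.1, Theorem~3.7]{GaoXu19}, for exact updates and positive
semidefinite proximal terms. The damped multiplier step, the averaging weights,
the auxiliary last iteration and the form of the one-step inequality
(\ref{one-step}) below already appear there. Both analyses establish a
variational inequality for arbitrary test multipliers, and then substitute
multipliers that depend on the random output.

A different route is known for the primal-dual hybrid gradient method. Malitsky
\cite{Malitsky17} used the fact that its multiplier is a multiple of the
constraint residual of an averaged iterate to obtain a quadratic penalty bound.
Luke and Malitsky \cite{LukeMalitsky18} extended this to a randomized block
method. We borrow this idea. We also use the idea of He, Ma and Yuan
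\cite{HeMa20} that a squared constraint residual can compensate for an
indefinite proximal term.

In this paper we prove Theorem~1 of \cite{WangFang22} from the elementary facts
in Section~\ref{sec-pre} alone. The main simplification is to combine the terms
of a user's optimality condition into one function \emph{before} taking
expectations. The probabilistic argument then reduces to two cases, selected and
not selected, and the rest holds for every realization. We need no test
multipliers and no separate estimate for the last iteration.

Sections~\ref{sec-cfl} and \ref{sec-alg} recall the problem and the algorithm.
Section~\ref{sec-conv} states the theorem and compares the two proofs.
Section~\ref{sec-proof} contains the new proof, and Section~\ref{sec-concl}
concludes.

\section{Preliminaries}\label{sec-pre}
\subsection{Properties of Convex Functions}
Besides Jensen's inequality, we use the defining property of a $\mu$-strongly
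convex function $h$, where $\mu>0$:
\begin{equation}
h(v)\ge h(u)+\langle g,v-u\rangle+\tfrac{\mu}{2}\|v-u\|^2
\qquad\text{for all } u,\ v \text{ and } g\in\partial h(u).
\label{strong}
\end{equation}

\subsection{Elementary Inequalities}
The norm $\|\cdot\|$ is Euclidean. For a symmetric matrix $M$ we write
$\|u\|_M^2\triangleq\langle u,Mu\rangle$, which may be negative. For every such
$M$ and every $\omega>0$,
\begin{align}
2\langle u,M(u-v)\rangle&=\|u\|_M^2-\|v\|_M^2+\|u-v\|_M^2,\label{three}\\
\langle u,v\rangle&\le\tfrac{\omega}{2}\|u\|^2+\tfrac{1}{2\omega}\|v\|^2.
\label{young}
\end{align}

\section{Confederated Learning}\label{sec-cfl}
There are $l$ ESs, joined by a connected graph with incidence matrix $A_{in}$.
The $i$th ES holds $y_i\in\mathbb{R}^n$ and serves a nonempty set $S_i$ of
users. Its $j$th user holds $x_{ij}\in\mathbb{R}^n$ and a proper, lower
semicontinuous, convex loss $f_{ij}$. Let $N\triangleq\sum_i|S_i|$. Stack the
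$x_{ij}$ into $x_i$, the $x_i$ into $x$, and the $y_i$ into $y$. Put
$A\triangleq A_{in}\otimes I_n$, and define $H_i$ and $H$ by
$(H_i^Ty_i)_j=(H^Ty)_{ij}=y_i$. The CFL problem is
\begin{equation}
\min_{x,y}\ f(x)\triangleq\sum_{i,j}f_{ij}(x_{ij})
\qquad\text{s.t.}\quad x=H^Ty,\quad Ay=0.
\label{problem}
\end{equation}
As in \cite{WangFang22}, $(x^*,y^*)$ is an optimal solution and
$(\lambda^*,\beta^*)$ are optimal dual variables, with $\lambda^*$ partitioned
like $x$. Thus
\begin{equation}
f(x)-f(x^*)+\langle\lambda^*,x-H^Ty\rangle+\langle\beta^*,Ay\rangle\ge0
\qquad\text{for all } x,\ y.
\label{saddle}
\end{equation}

\section{The CFL-ADMM Algorithm}\label{sec-alg}
\subsection{The Iteration}
Fix $\sigma_1,\sigma_2>0$, a probability $\alpha\in(0,1]$, a symmetric matrix
$P$, tolerances $\epsilon_t\ge0$ and a number of iterations $K\ge1$. Define
\[
w_t\triangleq\alpha\quad(t<K),\qquad w_K\triangleq1,\qquad
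W\triangleq\sum_{t=1}^Kw_t=1+\alpha(K-1),
\]
and the penalty function
\[
q(x,y)\triangleq\tfrac{\sigma_1}{2}\|x-H^Ty\|^2
+\tfrac{\sigma_2}{2\alpha}\|Ay\|^2.
\]
The vectors $x^0,y^0,\lambda^0,\beta^0$ are zero. Iteration $t=1,\dots,K$ has
three steps.
\begin{enumerate}
\item Each user is selected with probability $\alpha$, independently of the
past. An unselected user keeps $x_{ij}^t=x_{ij}^{t-1}$. A selected user solves
its subproblem to accuracy $\epsilon_t$, that is, it finds $x_{ij}^t$ and
$g_{ij}^t\in\partial f_{ij}(x_{ij}^t)$ such that
\begin{equation}
\tau_{ij}^t\triangleq g_{ij}^t+\lambda_{ij}^{t-1}+\sigma_1(x_{ij}^t-y_i^{t-1})
\qquad\text{satisfies}\qquad\|\tau_{ij}^t\|\le\epsilon_t.
\label{x-step}
\end{equation}
\item The ESs compute
\begin{equation}
y^t=\arg\min_y\ \langle A^T\beta^{t-1}-H\lambda^{t-1},y\rangle
+w_t\,q(x^t,y)+\tfrac{\sigma_2}{2w_t}\|y-y^{t-1}\|_P^2.
\label{y-step}
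\end{equation}
\item With $r^t\triangleq x^t-H^Ty^t$, the multipliers become
\begin{equation}
\lambda^t=\lambda^{t-1}+w_t\sigma_1r^t,\qquad
\beta^t=\beta^{t-1}+w_t\tfrac{\sigma_2}{\alpha}Ay^t.
\label{dual-step}
\end{equation}
\end{enumerate}
Write $d^t\triangleq y^t-y^{t-1}$. By (\ref{dual-step}), the first-order
condition for (\ref{y-step}) is
\begin{equation}
w_tH\lambda^t=w_tA^T\beta^t+\sigma_2Pd^t.
\label{y-opt}
\end{equation}

\subsection{Relation to the Original Form}
This is Algorithm~1 of \cite{WangFang22} with $K=\bar k$. Setting $w_t=\alpha$
in (\ref{y-step}) and (\ref{dual-step}) gives its ordinary iteration, with the
two stages of its $\lambda$-update merged. Setting $w_t=1$ gives its special
last iteration, where our $\lambda^K$ is the vector called
$\bar\lambda^{\bar k}$ there. In both cases the objective in (\ref{y-step})
differs from the original only by a constant. Hence all the iterates $x^t,y^t$
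are the same.

\section{Convergence Analysis}\label{sec-conv}
The theorem concerns the averages
\[
x_\avg\triangleq\frac1W\sum_{t=1}^Kw_tx^t,\qquad
y_\avg\triangleq\frac1W\sum_{t=1}^Kw_ty^t.
\]
Expectations are over the user selections, so they are finite sums.

\begin{theorem}[Wang, Fang, Li, Yuan and Ling \cite{WangFang22}]\label{thm}
Suppose that every $f_{ij}$ is $\mu$-strongly convex and that
\begin{equation}
P\succcurlyeq\big(\tfrac{1}{\alpha^2}-1\big)\tfrac{\sigma_1}{\sigma_2}HH^T
-\tfrac{\alpha}{4}A^TA.
\label{P-cond}
\end{equation}
For any $\xi>0$, put $p_0\triangleq\|\beta^*\|+\xi$,
$p_i\triangleq\|\lambda_i^*\|+\xi$ for $1\le i\le l$, and
$\psi\triangleq\min_{0\le i\le l}p_i$. Then
\begin{align}
\E\big[|f(x_\avg)-f(x^*)|\big]
&\le\frac{\tilde C^0}{1+\alpha(K-1)}
+\frac{N\sum_{t=1}^K\epsilon_t^2}{2\mu K},\label{main1}\\
\E\Big[\sum_{i=1}^l\|x_{\avg,i}-H_i^Ty_{\avg,i}\|+\|Ay_\avg\|\Big]
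&\le\frac{\tilde C^0}{\psi(1+\alpha(K-1))}
+\frac{N\sum_{t=1}^K\epsilon_t^2}{2\mu\psi K}.\label{main2}
\end{align}
Here $\tilde C^0\triangleq C+D$, where, with
$Q\triangleq\sigma_1HH^T+\sigma_2P$,
\[
C\triangleq(1-\alpha)\big(f(x^0)-f(x^*)\big)+\tfrac12\|y^0-y^*\|_Q^2,\qquad
D\triangleq\frac{2}{\sigma_1}\sum_{i=1}^lp_i^2+\frac{2\alpha}{\sigma_2}p_0^2.
\]
\end{theorem}

\subsection{Discussions}
The constant $\tilde C^0$ is independent of $K$ and of the tolerances. It equals
the constant of \cite[Appendix~B]{WangFang22}, evaluated at the test multipliers
chosen in that paper. When $\alpha=1$, terms with the factor $1-\alpha$ are
omitted throughout. When $\alpha<1$, we may assume $f(x^0)<\infty$. Otherwise
$\tilde C^0$ is infinite, and so is the left side of (\ref{main1}), since with
positive probability no user is ever selected. Under (\ref{P-cond}) the Hessian
in (\ref{y-step}) is at least $w_t\sigma_1HH^T\succ0$, so $y^t$ is well defined.

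The two proofs compare as follows. Appendix~A of \cite{WangFang22} obtains the
one-step inequality (\ref{one-step}) by expanding, term by term, expectations of
products with the selection indicators. We read it off from the single estimate
(\ref{selected}). Appendix~B of \cite{WangFang22} bounds several families of
cross terms, treating the last iteration separately, and then shifts a sum over
time. We use the one inequality (\ref{squares}), valid for all $t$. Finally,
\cite{WangFang22} substitutes random test multipliers into an inequality between
expectations. The identity (\ref{accumulate}) makes that step unnecessary.

Condition (\ref{P-cond}) does not imply $P\succcurlyeq0$. For two adjacent ESs
and $\alpha=1$, the matrix recommended in \cite{WangFang22} is
$P=\frac32I-A^TA$, which has the eigenvalue $-\frac12$. Appendix~B of
\cite{WangFang22} discards multiples of $-\|y^*-y^K\|_P^2$ and
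$-\|y^K-y^{K-1}\|_P^2$, which needs a further argument for such $P$. The proof
below uses only (\ref{P-cond}).

\section{Proof of Theorem \ref{thm}}\label{sec-proof}
Replace $x$ by $x-x^*$, $y$ by $y-y^*$, and $f_{ij}$ by
$f_{ij}(\,\cdot+x_{ij}^*)-f_{ij}(x_{ij}^*)$. Since $(x^*,y^*)$ is feasible, this
preserves the residuals, the multipliers and
(\ref{saddle})--(\ref{y-opt}). We may therefore assume
\[
x^*=0,\qquad y^*=0,\qquad f_{ij}(0)=0.
\]
The starting point $(x^0,y^0)$ need no longer be zero, but it is still feasible:
$r^0=0$ and $Ay^0=0$. Define
\[
s^t\triangleq\langle x^t,\;w_t\lambda^t+\sigma_1H^Td^t\rangle.
\]
Part~I bounds $\sum_ts^t$ from above using the user update. Part~II bounds it
from below using the ES update. Part~III compares the two bounds.

\subsection{Part I: The Users}
Let
\[
\Phi_{ij}^t(u)\triangleq f_{ij}(u)
+\langle u,\;\lambda_{ij}^t+\sigma_1(u-y_i^t)\rangle,\qquad
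\Phi^t(x)\triangleq\sum_{i,j}\Phi_{ij}^t(x_{ij}).
\]
If user $(i,j)$ is selected at iteration $t$, then (\ref{strong}) with $v=0$,
followed by (\ref{x-step}) and (\ref{young}), gives
\begin{equation}
\Phi_{ij}^{t-1}(x_{ij}^t)\le\langle x_{ij}^t,\tau_{ij}^t\rangle
-\frac{\mu}{2}\|x_{ij}^t\|^2\le\frac{\epsilon_t^2}{2\mu}.
\label{selected}
\end{equation}
If it is not selected, then
$\Phi_{ij}^{t-1}(x_{ij}^t)=\Phi_{ij}^{t-1}(x_{ij}^{t-1})$, a number determined
before the selection. The two cases have probabilities $\alpha$ and $1-\alpha$,
whatever the past. Summing over the users,
\begin{equation}
\E\,\Phi^{t-1}(x^t)\le(1-\alpha)\,\E\,\Phi^{t-1}(x^{t-1})
+\frac{\alpha N\epsilon_t^2}{2\mu}.
\label{one-step}
\end{equation}

By (\ref{dual-step}),
\[
\lambda^{t-1}+\sigma_1(x^t-H^Ty^{t-1})
=(1-w_t)(\lambda^t+\sigma_1r^t)+w_t\lambda^t+\sigma_1H^Td^t.
\]
Taking the inner product with $x^t$ and adding $f(x^t)$, we get
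\[
\Phi^{t-1}(x^t)=(1-w_t)\Phi^t(x^t)+w_tf(x^t)+s^t.
\]
Insert this in (\ref{one-step}) and sum over $t$. Since $1-w_t$ equals
$1-\alpha$ for $t<K$ and vanishes for $t=K$, the only term $\Phi^t(x^t)$ that
survives is $\Phi^0(x^0)=f(x^0)$. Hence
\begin{equation}
\E\sum_{t=1}^K\big(w_tf(x^t)+s^t\big)\le(1-\alpha)f(x^0)
+\frac{\alpha N}{2\mu}\sum_{t=1}^K\epsilon_t^2.
\label{upper}
\end{equation}

\subsection{Part II: The Servers}
Put $c\triangleq\alpha\sigma_2/4$. Condition (\ref{P-cond}) says that
\begin{equation}
\|u\|_Q^2\ge\frac{\sigma_1}{\alpha^2}\|H^Tu\|^2-c\|Au\|^2
\qquad\text{for all } u.
\label{Q-cond}
\end{equation}
We show that $s^t\ge V^t-V^{t-1}$, where
\[
V^t\triangleq\frac{1}{2\sigma_1}\|\lambda^t\|^2
+\frac{\alpha}{2\sigma_2}\|\beta^t\|^2+\frac12\|y^t\|_Q^2+c\|Ay^t\|^2.
\]
Substituting $x^t=r^t+H^Ty^t$ in $s^t$, and using (\ref{y-opt}) and then
(\ref{dual-step}), we have
\begin{align*}
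s^t&=\langle\lambda^t,w_tr^t\rangle+\langle\beta^t,w_tAy^t\rangle
+\langle y^t,Qd^t\rangle+\sigma_1\langle r^t,H^Td^t\rangle\\
&=\tfrac{1}{\sigma_1}\langle\lambda^t,\lambda^t-\lambda^{t-1}\rangle
+\tfrac{\alpha}{\sigma_2}\langle\beta^t,\beta^t-\beta^{t-1}\rangle
+\langle y^t,Qd^t\rangle+\sigma_1\langle r^t,H^Td^t\rangle.
\end{align*}
Applying (\ref{three}) to the first three terms gives
\begin{align}
s^t-(V^t-V^{t-1})
&=\tfrac{w_t^2\sigma_1}{2}\|r^t\|^2+\sigma_1\langle r^t,H^Td^t\rangle
+\tfrac12\|d^t\|_Q^2
+\big(\tfrac{w_t^2\sigma_2}{2\alpha}-c\big)\|Ay^t\|^2+c\|Ay^{t-1}\|^2
\nonumber\\
&\overset{(a)}{\ge}
\tfrac{\sigma_1}{2}\big\|\alpha r^t+\tfrac1\alpha H^Td^t\big\|^2
-\tfrac c2\|Ad^t\|^2+c\|Ay^t\|^2+c\|Ay^{t-1}\|^2\nonumber\\
&\overset{(b)}{=}
\tfrac{\sigma_1}{2}\big\|\alpha r^t+\tfrac1\alpha H^Td^t\big\|^2
+\tfrac c2\|A(y^t+y^{t-1})\|^2\ \ge\ 0,
\label{squares}
\end{align}
where $(a)$ uses $w_t\ge\alpha$ and (\ref{Q-cond}), and $(b)$ is the
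parallelogram law.

The multipliers start at zero, so summing (\ref{dual-step}) gives
\begin{equation}
\lambda^K=W\sigma_1(x_\avg-H^Ty_\avg),\qquad
\beta^K=W\tfrac{\sigma_2}{\alpha}Ay_\avg.
\label{accumulate}
\end{equation}
Thus the first two terms of $V^K$ add up to $W^2q(x_\avg,y_\avg)$. The last two
have a nonnegative sum by (\ref{Q-cond}). Therefore
\begin{equation}
\sum_{t=1}^Ks^t\ge V^K-V^0\ge W^2q(x_\avg,y_\avg)-\tfrac12\|y^0\|_Q^2.
\label{lower}
\end{equation}

\subsection{Part III: Combining}
Insert (\ref{lower}) in (\ref{upper}) and divide by $W$. Jensen's inequality and
$W\ge\alpha K$ give the penalty inequality
\begin{equation}
\E\big[f(x_\avg)+Wq(x_\avg,y_\avg)\big]\le\frac CW
+\frac{N\sum_{t=1}^K\epsilon_t^2}{2\mu K}.
\label{penalty}
\end{equation}
Let
\[
R\triangleq\sum_{i=1}^lp_i\|x_{\avg,i}-H_i^Ty_{\avg,i}\|+p_0\|Ay_\avg\|\ge0.
\]
By (\ref{saddle}) and the Cauchy--Schwarz inequality, $f(x_\avg)+R\ge0$.
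Applying (\ref{young}) to each term of $2R$, with $\omega=W\sigma_1$ for the
first $l$ terms and $\omega=W\sigma_2/\alpha$ for the last, gives
$2R\le Wq(x_\avg,y_\avg)+D/W$. Hence
\[
\max\big\{|f(x_\avg)|,\,R\big\}\le f(x_\avg)+2R
\le f(x_\avg)+Wq(x_\avg,y_\avg)+\frac DW.
\]
Take expectations and use (\ref{penalty}). The bound on $\E|f(x_\avg)|$ is
(\ref{main1}). The bound on $\E R$ gives (\ref{main2}), because every
$p_i\ge\psi$. \hfill$\blacksquare$

\section{Conclusions}\label{sec-concl}
We proved the convergence theorem for CFL-ADMM with its original constants, for
every activation probability, every sequence of tolerances and every proximal
matrix satisfying (\ref{P-cond}). The argument rests on the estimate
(\ref{selected}) for a single user and the sum of squares (\ref{squares}) for
the servers. Together they give the penalty inequality (\ref{penalty}), which
controls both the objective error and the consensus error.

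\end{document}
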